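# The Worst-Case Cost of Feasible Global Methods for Generalized Semi-Infinite Programs with Convex Lower Level

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many evaluations of the data are needed to find a feasible, globally $\varepsilon$-optimal point of a semi-infinite program in $n$ variables. The lower-level problem is convex with a uniform Slater margin, the data have bounded derivatives up to an order $k\ge2$, and optimality is measured against the points that are feasible with margin $\varepsilon$. Up to logarithms, $\varepsilon^{-n/2}$ evaluations suffice if the index set is fixed, and $\varepsilon^{-n}$ if it moves with the decision variable. For every $k$ we prove lower bounds, valid for randomized methods, whose exponents come arbitrarily close to $n/2$ and $n$ once the size of the lower level exceeds a threshold independent of $\varepsilon$. In this sense a moving index set squares the cost, and grid search is optimal for generalized problems. Under the Strong Exponential Time Hypothesis, the exponent $n$ is also optimal for the running time when the lower level is a linear program whose size is part of the input.

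**Keywords** Semi-infinite programming · Feasible method · Oracle complexity · Parametric linear programming · Design centering

## 1 Introduction

This article concerns the cost of globally solving the generalized semi-infinite program

$$\text{(GSIP)}\qquad \min\ f(x)\quad\text{s.t.}\quad x\in M,$$

where

$$M=\{x\in X\mid g(x,y)\le0\ \text{ for all } y\in Y(x)\},\qquad Y(x)=\{y\in B\mid v_l(x,y)\le0,\ l\in L\},$$

$X=[-1,1]^n$, $B=[-1,1]^m$, and $L$ is finite. At most $s$ designated functions $v_l$ may depend on $x$. We call them the *moving* constraints. For $s=0$ the problem is a standard semi-infinite program. Theory and applications, among them design centering, are presented in [1].

We fix an integer $k\ge2$ and work under three assumptions.

**Assumption 1** The functions $f$, $g$, $v_l$ are of class $C^k$, and their partial derivatives of orders $0,\dots,k$ are bounded by $1$ in absolute value on $X\times B$.

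**Assumption 2** For every $x\in X$, the function $g(x,\cdot)$ is concave and the functions $v_l(x,\cdot)$ are convex on $B$.

**Assumption 3** For every $x\in X$ there is a $y\in B$ with $v_l(x,y)\le-1/32$, $l\in L$.

A uniform margin is needed in Assumption 3, since otherwise rescaling would make the derivative bounds on the $v_l$ void. The *lower-level problem* and its optimal value are

$$(Q(x))\qquad \varphi(x)=\max_{y\in Y(x)}g(x,y).$$

Thus $M=\{x\in X\mid\varphi(x)\le0\}$. We write $S_\varepsilon=\{x\in X\mid\varphi(x)\le-\varepsilon\}$.

Stein and Still [2] used the convexity of $Q(x)$ to approximate GSIP by smooth finite problems. Stein and Winterfeld [3] turned these into inner approximations at no additional cost. For a suitable barrier parameter, their approximate feasible set lies between $S_\varepsilon$ and $M$ [3, Theorem 4.1 and proof of Lemma 4.1]. Their Phase 1 searches for a Slater point, and they observe that global solutions of the smooth problems give certificates of global optimality. Related approaches use lower-level duality [4, 5]. Global methods are given in [6, 7], and a method that transforms GSIP into a standard problem is given in [8].

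These reformulations raise a basic question. Is a generalized problem with a regular convex lower level really as easy as a standard one, or even as a smooth finite one?

For finite problems with $C^k$ data, global optimization takes of the order of $\varepsilon^{-n/k}$ evaluations [9]. Second-order error bounds on small cubes lead to the exponent $n/2$ in many settings [10, 11]. For approximate solution paths of convex programs with one parameter, bounds of order $1/\varepsilon$ [12] and, under concave parameter dependence, of order $\varepsilon^{-1/2}$ [13] are known. Optimizing over one parameter in the matrix of a linear program was recently shown to be NP-hard [14], as was bilevel linear programming with one upper-level variable [15]. NP-hardness does not determine the exponent of $1/\varepsilon$, and we know of no earlier lower bound on the number of evaluations that separates generalized from standard problems.

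We answer the question in the negative. For every $k$ and $\eta\in(0,1)$ there is a constant $C_0$ such that, for $m\ge C_0n$, the exponent of $1/\varepsilon$ in the worst-case number of evaluations lies between

$$(1-\eta)\,\frac{n+\min\{n,\lfloor s/C_0\rfloor\}}{2}\qquad\text{and}\qquad\frac{n+\min\{n,s\}}{2}. \tag{1}$$

As the lower level grows, the exponent therefore tends to $n/2$ for standard problems and to $n$ for generalized problems. The latter is the exponent for arbitrary Lipschitz constraints. No finite order of smoothness improves it.

The upper bound combines known tools. The main contribution is the lower bound. Its core is a smooth convex program of fixed size, with a uniform Slater margin, that reads off the digits of its parameter and loses almost nothing in scale while doing so.

Section 2 proves the upper bounds. Section 3 reduces lower bounds to problems with one parameter and treats fixed index sets. Sections 4 and 5 construct the digit-reading program and prove (1). Section 6 applies the construction to linear lower levels, and Sect. 7 lists open questions.

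## 2 Feasible Methods and Upper Bounds

**Definition 2.1** An *$\varepsilon$-solution* of GSIP is a point $x\in M$ with $f(x)\le\inf_{S_\varepsilon}f+\varepsilon$. If $S_\varepsilon=\emptyset$, the answer "none" is also an $\varepsilon$-solution.

A *query* at $(x,y)\in X\times B$ returns the partial derivatives of orders $0,\dots,k$ of all defining functions. For given $n,m,s,k$, let $T(\varepsilon)$ be the least number of queries with which some randomized method finds an $\varepsilon$-solution of every instance with probability at least $2/3$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $\varepsilon$ or on the base $K$ introduced in Sect. 4.

By Assumptions 2 and 3, strong duality holds for $Q(x)$. Evaluating the Lagrangian at the Slater point shows that an optimal multiplier satisfies $1\ge\varphi(x)\ge-1+\|\gamma\|_1/32$. Hence

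$$\varphi(x)=\min_{\gamma\ge0,\ \|\gamma\|_1\le64}\ \max_{y\in B}\ \big(g(x,y)-\gamma^Tv(x,y)\big). \tag{2}$$

In particular, $\varphi$ is Lipschitz with constant $65$ in each coordinate.

We use the classical center of gravity method in the following inexact form.

**Lemma 2.1** *Let $h_0,h_1$ be convex Lipschitz functions on a box $W$, and let $0<\varepsilon\le1/2$. Suppose that a call at $w\in W$ yields affine minorants $\ell_i\le h_i$ with $\ell_i(w)\ge h_i(w)-\varepsilon/4$. Then $C\log(1/\varepsilon)$ calls suffice either to show that $\{h_1\le-\varepsilon\}$ is empty, or to find $w$ with*

$$h_1(w)\le0,\qquad h_0(w)\le\inf\{h_0\mid h_1\le-\varepsilon\}+\varepsilon.$$

*Here $C$ depends only on the dimension and on bounds for the diameter of $W$ and the Lipschitz constants.*

*Proof* Call at the center of gravity $w$ of the remaining part of $W$. If $\ell_1(w)>-\varepsilon/4$, discard $\{\ell_1\ge\ell_1(w)\}$. Otherwise $h_1(w)\le0$. In that case record $w$ and discard $\{\ell_0\ge\ell_0(w)\}$. Each step removes a fixed fraction of the remaining volume [16].

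Let $h_1(w^*)\le-\varepsilon$. On the copy of $W$ shrunk towards $w^*$ by a factor $c\varepsilon$, we have $h_1\le-\varepsilon/2$ and $h_0\le h_0(w^*)+\varepsilon/2$. After $C\log(1/\varepsilon)$ steps, some point of this copy has been discarded. This can only happen at a recorded $w$, and then $\ell_0(w)\le h_0(w^*)+\varepsilon/2$. Return the recorded point with the least value $\ell_0(w)$. □

**Theorem 2.1** Upper Bounds. *For $0<\varepsilon\le1/2$, deterministic methods achieve*

$$T(\varepsilon)\le C\min\big\{\varepsilon^{-n}\log(1/\varepsilon),\ \ \varepsilon^{-(n+s)/2}\log^2(1/\varepsilon),\ \ \varepsilon^{-(n+m)/k}\big\}.$$

*Proof* By Assumption 3, tightening the lower-level constraints by a small $e>0$ changes the optimal value by at most $Ce$. Lemma 2.1 therefore finds a feasible point of $Q(x)$ that is optimal up to $c\varepsilon$ with $C\log(1/\varepsilon)$ queries.

For the first bound, compute an $\varepsilon/2$-optimal $y\in Y(x)$ at each point $x$ of a grid of mesh $c\varepsilon$. Accept $x$ if $g(x,y)\le-\varepsilon/2$. Accepted points lie in $M$. By Lipschitz continuity, the grid point nearest to any point of $S_\varepsilon$ is accepted. Return the best accepted point, if there is one.

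For the second bound, let $Y_0\subset B$ be the set defined by the nonmoving constraints. Let $\mathcal L(x,y,\gamma)$ be the Lagrangian formed with the moving constraints only, and put

$$\theta(x,\gamma)=\max_{y\in Y_0}\mathcal L(x,y,\gamma).$$

Weak duality and (2) give $\varphi(x)=\min\{\theta(x,\gamma)\mid\gamma\in[0,64]^s\}$. Write $w=(x,\gamma)$. There is an $R=R(n,s)$ such that adding $R\|w-w_0\|^2$ makes $f$ and $\mathcal L$ convex in $w$, for all $w_0$ and $y$. This is the type of convexification used in [17].

Partition $X\times[0,64]^s$ into $C\varepsilon^{-(n+s)/2}$ boxes such that $R\|w-w_0\|^2\le\varepsilon/2$ on the box with center $w_0$. On each box apply Lemma 2.1, with accuracy $\varepsilon/2$, to

$$h_0=f+R\|w-w_0\|^2,\qquad h_1=\theta+R\|w-w_0\|^2.$$

To obtain a minorant of $h_1$, compute a nearly optimal $y\in Y_0$ as above and linearize the convexified Lagrangian in $w$. Every returned point has $\varphi(x)\le h_1(w)\le0$. Every $x\in S_\varepsilon$, paired with an optimal $\gamma$, has $h_1\le-\varepsilon/2$ and $h_0\le f(x)+\varepsilon/2$ in its box. Hence the returned point with the least value of $f$ is an $\varepsilon$-solution, and if no point is returned, then $S_\varepsilon=\emptyset$.

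For the third bound, query a grid of mesh $c\varepsilon^{1/k}$ in $X\times B$. By Taylor's theorem and (2), the answers determine $f$ and $\varphi$ up to $\varepsilon/2$. Take any instance consistent with them, and minimize its objective over its set $S_{\varepsilon/2}$. □

## 3 Lower Bounds from Problems with One Parameter

As in [9], we hide a small perturbation in one of many disjoint places. Here the perturbation must also preserve concavity and must change the optimal value of the lower level.

**Definition 3.1** A *block with $N$ wells of depth $\varepsilon$* consists of

- lower-level data with one parameter $x\in[-1,1]$ that satisfy Assumptions 1–3, with a splitting $y=(u,z)$,
- numbers $\sigma,\rho\in(0,1]$ with $\varepsilon\le\min\{\sigma\rho^2,\rho^k\}$,
- points $(x^\nu,u^\nu)$, $\nu=1,\dots,N$, with $x^\nu\in[-1,1]$ and mutual distances at least $\rho$,

such that

(B1) $g(x,y)+\sigma\|u\|^2$ is concave in $y$,

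(B2) $\varphi\ge0$ on $[-1,1]$,

(B3) $g(x^\nu,y)\le-\sigma\|u-u^\nu\|^2$ for all $y\in Y(x^\nu)$ and all $\nu$.

**Lemma 3.1** *Suppose that $n$ blocks have $N_1,\dots,N_n$ wells of depth $\varepsilon$, and that together they have at most $m$ lower-level variables and at most $s$ moving constraints. Then $T(c\varepsilon)\ge N_1\cdots N_n/3$, where $c=c(n,m,k)$.*

*Proof* Let block $b$ have the parameter $x_b$ and its own variables $y_b=(u_b,z_b)$. Take the constraints of all blocks, and set

$$f=0,\qquad e=c\varepsilon,\qquad g^0=e+\frac1{2n}\sum_{b=1}^ng_b(x_b,y_b).$$

By (B2), the lower-level value for $g^0$ is at least $e$ on $X$. The only $e$-solution of this instance is "none".

Let $\chi_b$ be a smooth function of $(x_b,u_b)$ with values in $[0,1]$. Let it equal $1$ on the ball of radius $1/4$ about the origin and have its support in the open ball of radius $1/2$. For each of the $N=N_1\cdots N_n$ tuples $\nu=(\nu_1,\dots,\nu_n)$, put

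$$\chi^\nu=\prod_b\chi_b\!\left(\frac{(x_b,u_b)-(x_b^{\nu_b},u_b^{\nu_b})}{\rho_b}\right),\qquad g^\nu=g^0-2e\chi^\nu .$$

The supports of the $\chi^\nu$ are disjoint.

The derivatives of $e\chi^\nu$ up to order $k$ are bounded by $Ce\max_b\rho_b^{-k}\le Cc$. Its second derivative in a direction $(h_b)_b$ of the $u$-variables is bounded in absolute value by

$$Ce\sum_b\rho_b^{-2}\|h_b\|^2\le Cc\sum_b\sigma_b\|h_b\|^2.$$

In view of (B1), the function $g^\nu$ satisfies Assumptions 1 and 2 if $c$ is small.

Let $x=(x_b^{\nu_b})_b$ and $y\in Y(x)$. If $\chi^\nu(x,y)=1$, then $g^\nu(x,y)\le-e$ by (B3). Otherwise $\|u_b-u_b^{\nu_b}\|\ge\rho_b/4$ for some $b$, and (B3) gives $g^\nu(x,y)\le e-\varepsilon/(32n)\le-e$ for small $c$. Thus $x\in S_e$, and "none" is a wrong answer for $g^\nu$.

Run a method with at most $T$ queries on $g^0$. For some $\nu$, it queries the support of $\chi^\nu$ with probability at most $T/N$. On $g^\nu$ it then answers "none" with probability at least $2/3-T/N$. This must not exceed $1/3$. □

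For a fixed index set we use a chain of oscillations that resembles Nesterov's Chebyshev–Rosenbrock functions [18], with weights that make it convex.

**Lemma 3.2** *Let $J\ge1$ and $b=1-2/k$. For all small $\varepsilon$ there is a block with $J$ lower-level variables, $L=\emptyset$, and at least $c\,\varepsilon^{-(1-b^{J+1})/2}$ wells of depth $\varepsilon$.*

*Proof* Let $\rho\in(0,1]$, $K_{J+1}=1/\rho$, and $K_j=K_{j+1}^{\,b}$ for $j=J,\dots,1$. With $y_0=x$, define

$$H(x,y)=\sum_{j=1}^J\lambda_j\big(y_j-\cos(\pi K_jy_{j-1})\big)^2,\qquad\lambda_j=(12\pi^2)^{-j}K_j^{-k}.$$

The derivatives of $H$ up to order $k$ are bounded by a constant $C_1\ge1$ that depends only on $J$ and $k$. Moreover, $12\pi^2K_{j+1}^2\lambda_{j+1}=\lambda_j$.

Each bracket is at most $2$ in absolute value, and $(t-t')^2\ge t^2/2-t'^2$. For a direction $h\in\mathbb R^J$ and $h_0=0$, it follows that

$$h^TD_y^2H\,h\ \ge\ \sum_{j=1}^J\lambda_j\big(h_j^2-6\pi^2K_j^2h_{j-1}^2\big)\ \ge\ \frac{\lambda_J}2\|h\|^2 .$$

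Put $g=-H/C_1$, $u=y$ and $\sigma=\lambda_J/(4C_1)=c\rho^{k-2}$. Then (B1) holds. For every $x$, the recursion $y_j=\cos(\pi K_jy_{j-1})$ gives a zero of $H$, so (B2) holds. The gradient of $H$ vanishes at its zeros, so (B3) holds at every zero.

It remains to count separated zeros. Choose $y_J$ among $\lfloor K_{J+1}\rfloor$ values in $[-1,1]$ with spacing $\rho$. Given $y_j$, choose $y_{j-1}$ among $\lfloor K_j\rfloor$ solutions of $\cos(\pi K_jy_{j-1})=y_j$ in $[-1,1]$ with spacing $2/K_j\ge\rho$. This yields at least

$$c\,K_1\cdots K_{J+1}=c\,\rho^{-(1+b+\dots+b^J)}=c\,\rho^{-k(1-b^{J+1})/2}$$

zeros with mutual distances at least $\rho$. Finally, choose $\rho$ such that $\sigma\rho^2=\varepsilon$. □

## 4 Separation Systems in Fixed Dimension

To pass the exponent $1/2$ per variable, we need a bilinear test that compares two integers.

**Definition 4.1** A *separation system* of size $K\ge2$, dimension $d$ and margin $\delta\in(0,1]$ consists of probability vectors $\gamma_1,\dots,\gamma_K\in\mathbb R^d$ and vectors $\zeta_1,\dots,\zeta_K\in[-1,1]^d$ with

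$$\gamma_i^T\zeta_i=0,\qquad\operatorname{sgn}(i-i')\,\gamma_{i'}^T\zeta_i\ge\delta\quad(i'\ne i). \tag{3}$$

**Example 4.1** Let $\gamma_i$ be the $i$th unit vector of $\mathbb R^K$, and let $(\zeta_i)_{i'}=\operatorname{sgn}(i-i')$. This system has $d=K$ and $\delta=1$.

For constant margin, (3) is related to the approximate rank of the greater-than matrix [19]. We need a constant dimension instead. A margin of order $1/K$ is then easy to obtain, but it would only give the exponent $1/2$ again.

The next proof lets widely separated frequencies share a coordinate, as in Assouad's embedding theorem [20], and cancels the resulting cross terms with one more coordinate. A related effect occurs for rough vertical curves in the Heisenberg group [21].

**Lemma 4.1** *For every $\alpha\in(0,1)$ there are $d$ and $c>0$ such that separation systems of dimension $d$ and margin $cK^{-\alpha}$ exist for all sizes $K$.*

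*Proof* The function $\phi(z)=e^{-\alpha z}\sin(e^z)$ is continuous and decays exponentially as $|z|\to\infty$. Its integral is $\int_0^\infty t^{-1-\alpha}\sin t\,dt$, which is positive because $t^{-1-\alpha}$ decreases. Its Riemann sums converge to this integral, uniformly in the offset.

Hence we can fix $r>1$ so close to $1$ that $\sum_{j\in\mathbb Z}\phi(z+j\log r)\ge1$ for all $z$. Put $z=\log t$, and use $\sin(r^jt)\le r^jt$ for $j<0$. With $A=\sum_{j<0}r^{j(1-\alpha)}$, we obtain

$$At+\sum_{j\ge0}r^{-j\alpha}\sin(r^jt)\ge t^\alpha,\qquad t>0. \tag{4}$$

Splitting the sum at $r^jt=1$ also gives a constant $A'$ with

$$\sum_{j\ge0}r^{-j\alpha}\min\{2,r^jt\}\le A't^\alpha,\qquad t>0. \tag{5}$$

Choose an integer $D$ with $r^{D\alpha/2}-1\ge4A'$. For $j\ge0$ let $e_j(t)=r^{-j\alpha/2}\exp(\mathrm i\,r^jt)$. With congruences taken modulo $D$, define the absolutely convergent series

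$$U_\nu=\sum_{j\equiv\nu}e_j\quad(\nu=1,\dots,D),\qquad V=\sum_{j>j',\ j\equiv j'}e_j\overline{e_{j'}}.$$

For $a,b\in[0,1]$ write $\Delta U=U(a)-U(b)$, and set

$$\beta(a,b)=A(a-b)+\operatorname{Im}\Big(\sum_{\nu=1}^D\Delta U_\nu\,\overline{U_\nu(b)}-\Delta V\Big).$$

Expand the products. The terms with equal indices, together with $A(a-b)$, give the left-hand side of (4) at $t=a-b$. This is an odd function of $t$.

A pair $j>j'$ with $j\equiv j'$ contributes the imaginary part of

$$\Delta e_j\,\overline{e_{j'}(b)}+\Delta e_{j'}\,\overline{e_j(b)}-\Delta(e_j\overline{e_{j'}})=\Delta e_{j'}\,\overline{e_j(b)}-e_j(a)\,\overline{\Delta e_{j'}}.$$

Its modulus is at most $2r^{-(j+j')\alpha/2}\min\{2,r^{j'}|a-b|\}$. Sum first over $j=j'+D,\,j'+2D,\dots$, and then over $j'$. By (5) and the choice of $D$, the total is at most $|a-b|^\alpha/2$. Therefore

$$\operatorname{sgn}(a-b)\,\beta(a,b)\ge\tfrac12|a-b|^\alpha. \tag{6}$$

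We have $\beta(a,b)=(P(a)-P(b))^TZ(b)$ for the bounded maps $P,Z:[0,1]\to\mathbb R^{2D+1}$ given by

$$P(t)=\big((\operatorname{Re}U_\nu(t),\operatorname{Im}U_\nu(t))_\nu,\ At-\operatorname{Im}V(t)\big),\qquad Z(t)=\big((-\operatorname{Im}U_\nu(t),\operatorname{Re}U_\nu(t))_\nu,\ 1\big).$$

Take a simplex with vertices $P_1,\dots,P_d$, $d=2D+2$, that contains the range of $P$. Let $\gamma_i$ be the vector of barycentric coordinates of $P(i/K)$, and put

$$(\zeta_i)_l=-c\,\big(P_l-P(i/K)\big)^TZ(i/K).$$

For a small $c$ independent of $K$, these entries lie in $[-1,1]$. Since $\gamma_{i'}^T\zeta_i=-c\,\beta(i'/K,i/K)$, the assertion follows from (6). □

## 5 A Lower-Level Problem That Reads the Digits of Its Parameter

Extracting digits from a scalar by a linear program is also the idea of the reduction in [15]. There the weights only need polynomial encoding length. We must resolve $N$ parameter values with a signal of size almost $1/N$ in the optimal value, while keeping Assumptions 1–3.

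Fix a separation system of size $K$, dimension $d$ and margin $\delta$. Put

$$a_i=-1+\frac{2i-1}K,\qquad a=(a_1,\dots,a_K),\qquad w=\frac1{2K},\qquad h=\frac\delta{8K}.$$

Let $\omega:\mathbb R^K\to\mathbb R$ be a concave function such that

$$\min_iz_i-h\le\omega(z)\le\min_iz_i,\qquad\omega(z)=z_i\ \text{ if }z_{i'}\ge z_i+h\text{ for all }i'\ne i. \tag{7}$$

We use two choices. The first is $\omega=\min$. The second is the smooth function

$$\omega(z)=\mathbb E\min_i(z_i+hW_i),$$

where the $W_i$ are independent with a fixed smooth even density supported in $[-1/2,1/2]$. It is concave, and (7) follows from $\mathbb EW_i=0$ and $|W_i|\le1/2$. To bound its derivatives, let one derivative act on the minimum and the others on the product density. For directions $z^1,\dots,z^r$ of maximum norm at most $1$, this gives

$$|D^r\omega(z)[z^1,\dots,z^r]|\le C\,(K/h)^{r-1},\qquad1\le r\le k. \tag{8}$$

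For $p,q\in[-1,1]^d$ and $b\in\mathbb R^K$, define

$$\ell_i^\pm(p,q)=-\gamma_i^T\big(p+(a_i\pm w)q\big),\qquad G(p,q;b)=\min_\pm\ \omega\big(\ell^\pm(p,q)+b\big).$$

We call $b$ *admissible* if $|b_i-b_{i'}|\le\delta|a_i-a_{i'}|/16$ for all $i,i'$. The function $G$ reads one digit, in the following sense.

**Lemma 5.1**

(i) *Let $\xi\in\mathbb R$, and let $a_i$ be nearest to $\xi$ among $a_1,\dots,a_K$. Then there are $p,q\in[-1,1]^d$ with $p+\xi q=0$ such that $G(p,q;b)=b_i$ for all admissible $b$.*

(ii) *If $|\xi-a_i|\le w$, then $G(p,q;b)\le b_i-\gamma_i^T(p+\xi q)$ for all $p,q,b$.*

*Proof* For (i), put $q=\zeta_i/\max\{2,|\xi|\}$ and $p=-\xi q$. Then

$$\ell_{i'}^\pm(p,q)=\frac{\gamma_{i'}^T\zeta_i\,(\xi-a_{i'}\mp w)}{\max\{2,|\xi|\}},$$

which vanishes for $i'=i$. Let $i'\ne i$. The number $\xi-a_{i'}$ has the sign of $i-i'$, and $|\xi-a_{i'}|\ge|a_i-a_{i'}|/2\ge2w$. By (3),

$$\ell_{i'}^\pm(p,q)\ge\frac{\delta\,|\xi-a_{i'}|}{2\max\{2,|\xi|\}}\ge\frac\delta8|a_i-a_{i'}|.$$

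For $|\xi|>2$, the last step uses $|\xi-a_{i'}|\ge|\xi|/2$ and $|a_i-a_{i'}|\le2$. After an admissible $b$ is added, entry $i'$ still exceeds entry $i$ by at least $\delta|a_i-a_{i'}|/16\ge h$. Now apply (7).

For (ii), note that $G\le b_i+\min_\pm\ell_i^\pm$, and that $-\gamma_i^T(p+\xi q)$ is a convex combination of $\ell_i^+$ and $\ell_i^-$. □

We now couple $J$ such readers, indexed by $j=0,\dots,J-1$. Reader $j$ should see $x$ minus the digits already found, multiplied by its own variable $q_j$. Forming this product from lower-level variables would destroy concavity. Instead, we pass $q_j$ to the earlier readers through the argument $b$, and they return the product.

Put

$$\kappa=\frac\delta{16J},\qquad\mu=\kappa w=\frac\delta{32JK}.$$

For $p_j,q_j\in[-1,1]^d$, payoff vectors $\psi_j\in[-2,2]^K$ and $l=1,\dots,d$, define

$$F_{jl}=(J-j)\kappa^j\big(w^jp_{jl}+xq_{jl}\big)+\sum_{r<j}\mu^r\,G\big(p_r,q_r;\,-(J-j)\kappa^{j-r}q_{jl}\,a\big), \tag{9}$$

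$$F(x,p,q;\psi)=\sum_{j=0}^{J-1}\Big(\min_lF_{jl}+\mu^j\,G\big(p_j,q_j;\,\mu^{J-j}\psi_j\big)\Big). \tag{10}$$

All third arguments of $G$ are admissible. In (9) this holds because $J\kappa=\delta/16$, and in (10) because $4\mu\le\delta/(8K)$.

For a digit string $\iota=(i_0,\dots,i_{J-1})\in\{1,\dots,K\}^J$, let

$$x^\iota=\sum_jw^ja_{i_j},\qquad\psi[\iota]=\sum_j\psi_{j,i_j}.$$

**Proposition 5.1** Digit Extraction.

(i) *For every $x\in[-1,1]$ there are a string $\iota$ and vectors $p,q$ such that $F(x,p,q;\psi)=\mu^J\psi[\iota]$ for all $\psi$.*

(ii) *For every string $\iota$ we have $x^\iota\in[-1,1]$ and $F(x^\iota,p,q;\psi)\le\mu^J\psi[\iota]$ for all $p,q,\psi$. At $x=x^\iota$, assertion (i) holds with this same string.*

*Proof* Given $x$ and digits $i_r$, write $\xi_j=w^{-j}\big(x-\sum_{r<j}w^ra_{i_r}\big)$. Since $\mu^r\kappa^{j-r}=\kappa^jw^r$,

$$(J-j)\kappa^j\big(w^jp_{jl}+xq_{jl}\big)-\sum_{r<j}\mu^r(J-j)\kappa^{j-r}q_{jl}\,a_{i_r}=(J-j)\mu^j\big(p_{jl}+\xi_jq_{jl}\big). \tag{11}$$

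For (i), choose the digits successively so that $a_{i_j}$ is nearest to $\xi_j$, and take $p_j,q_j$ from Lemma 5.1(i) for $\xi=\xi_j$. Every term $G(p_r,q_r;b)$ in (9) and (10) then equals $b_{i_r}$. By (11), all $F_{jl}$ vanish. Hence $F=\mu^J\psi[\iota]$.

For (ii), let $x=x^\iota$. Then $\xi_j=\sum_{r\ge j}w^{r-j}a_{i_r}$, so $|\xi_j|\le(1-2w)/(1-w)\le1$. In particular, $x^\iota=\xi_0\in[-1,1]$. Also $|\xi_j-a_{i_j}|=w|\xi_{j+1}|\le w$, where $\xi_J=0$. Thus the procedure in (i) selects $\iota$, and Lemma 5.1(ii) applies to every reader.

Put $E_j=\mu^j\gamma_{i_j}^T(p_j+\xi_jq_j)$. Lemma 5.1(ii) and (11) give

$$F_{jl}\le(J-j)\mu^j(p_{jl}+\xi_jq_{jl})-\sum_{r<j}E_r.$$

Averaging over $l$ with the weights $\gamma_{i_j}$ yields $\min_lF_{jl}\le(J-j)E_j-\sum_{r<j}E_r$. The second term in (10) is at most $\mu^J\psi_{j,i_j}-E_j$. Consequently,

$$F\le\mu^J\psi[\iota]+\sum_j(J-j)E_j-\sum_j\sum_{r\le j}E_r=\mu^J\psi[\iota].\qquad\square$$

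Next we express $F$ through constraints of the required kind.

**Lemma 5.2** *Let $\psi$ be an affine function of further variables $u$, with entries in $[-2,2]$ when the coordinates of $u$ lie in $[-1,1]$. Let $0<\lambda\le1/(32J)$. If $\omega$ is the smooth choice, assume also that $\lambda\le c(h/K)^k$ for a sufficiently small $c=c(k)$.*

*Then there are variables $t$, a linear function $\Phi(t)$, and constraints in $x$ and $y=(u,p,q,t)$ with the following properties.*

(i) *For all $x,u,p,q$, the maximum of $\Phi$ over the feasible $t$ is $\lambda F(x,p,q;\psi(u))$. The coefficients of $\Phi$ lie in $[0,1]$, and $|\Phi|\le2J$.*

(ii) *The constraints satisfy Assumptions 1–3. Only $Jd$ of them move, and these are affine in $x$ and in $y$ separately. For $\omega=\min$, all other constraints are affine.*

(iii) *The dimension of $t$ depends only on $J$ and $d$. For the smooth $\omega$, so does the number of constraints.*

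*Proof* For each occurrence of $G$ in (9) and (10), introduce a variable $t_G$ with the two constraints

$$t_G\le\lambda\,\omega(\ell^\pm+b). \tag{12}$$

The argument of $\omega$ is affine in $(u,p,q)$ and independent of $x$, so these constraints are convex and do not move. For $\omega=\min$, write each of them as $K$ affine inequalities.

For each $j$, introduce a variable $t_j$ with the $d$ constraints

$$t_j\le\lambda F_{jl}, \tag{13}$$

in which every $\lambda G$ is replaced by its variable $t_G$. Let $\Phi$ be $\lambda$ times the expression (10), with $t_j$ in place of $\lambda\min_lF_{jl}$ and $t_G$ in place of $\lambda G$.

All these variables enter $\Phi$ and the right-hand sides of (13) with nonnegative coefficients. It is therefore optimal to give each variable its largest possible value. These values lie in $[-1,1]$, because $|\omega(\ell^\pm+b)|\le4$ and $|F_{jl}|\le2J+8$. This proves (i) and (iii).

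At $u=0$, $p=q=0$, $t_G=-1/4$, $t_j=-1$, every constraint has slack at least $1/8$ for all $x$. All constraint functions are bounded by $4$ on the box. The entries of the argument of $\omega$ have partial derivatives bounded by $1$. By the choice of $\lambda$, and by (8) in the smooth case, the derivatives of the constraints of orders $1,\dots,k$ are bounded by $1$. Dividing the constraints by $4$ gives (ii). □

**Proposition 5.2** *Let $\alpha\in(0,1)$ and $J\ge1$. For all small $\varepsilon$ there is a block with at least*

$$c\,\varepsilon^{-J/((1+\alpha)J+3k+2)}$$

*wells of depth $\varepsilon$. Its numbers of variables and constraints depend only on $\alpha$ and $J$.*

*Proof* Use the system of Lemma 4.1 and the smooth $\omega$. Since $h/K\ge cK^{-3}$, Lemma 5.2 applies with $\lambda=cK^{-3k}$. For $u\in[-1,1]^J$, put

$$\psi_{j,i}(u)=a_iu_j-\tfrac12a_i^2,\qquad g=\frac1{3J}\Big(\Phi(t)-\tfrac12\lambda\mu^J\|u\|^2\Big),\qquad\sigma=\frac{\lambda\mu^J}{6J}.$$

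Then $g$ satisfies Assumption 1 and (B1). With $u^\iota=(a_{i_j})_j$, we have

$$\psi(u)[\iota]-\tfrac12\|u\|^2=-\tfrac12\|u-u^\iota\|^2.$$

Proposition 5.1(i), with $u=u^\iota$, gives (B2). Proposition 5.1(ii) gives (B3) at the $K^J$ points $(x^\iota,u^\iota)$. Their mutual distances are at least $\rho=1/K$. Since $\mu=cK^{-1-\alpha}$,

$$\min\{\sigma\rho^2,\rho^k\}\ge c\,K^{-(1+\alpha)J-3k-2}.$$

Take the largest integer $K$ for which the right-hand side is at least $\varepsilon$. □

**Theorem 5.1** Lower Bound. *For every $k\ge2$ and $\eta\in(0,1)$ there is an integer $C_0$ with the following property. If $n\ge1$, $s\ge0$ and $m\ge C_0n$, then for all small $\varepsilon$,*

$$T(\varepsilon)\ \ge\ c\,\varepsilon^{-(1-\eta)\left(n+\min\{n,\lfloor s/C_0\rfloor\}\right)/2}.$$

*Proof* In Proposition 5.2 take $\alpha=\eta/2$ and $J\ge(6k+4)/\eta$. This gives blocks with at least $c\,\varepsilon^{-(1-\eta)}$ wells. For large $J$, Lemma 3.2 gives blocks without moving constraints that have at least $c\,\varepsilon^{-(1-\eta)/2}$ wells.

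Let $C_0$ bound the numbers of variables and constraints in both kinds of block. Apply Lemma 3.1 to $\min\{n,\lfloor s/C_0\rfloor\}$ blocks of the first kind, and use the second kind for the remaining coordinates. □

Together with Theorem 2.1, this proves (1) and the following statement.

**Corollary 5.1** *Let $\Theta_k(n,m,s)=\limsup_{\varepsilon\searrow0}\log T(\varepsilon)/\log(1/\varepsilon)$. For all $n\ge1$ and $k\ge2$,*

$$\lim_{m\to\infty}\Theta_k(n,m,0)=\frac n2,\qquad\lim_{m,s\to\infty}\Theta_k(n,m,s)=n.$$

*The same holds with the lower limit in the definition of $\Theta_k$.*

The hard instances have $f=0$, and the proof shows that it is already hard to distinguish $\min_X\varphi\ge\varepsilon$ from $\min_X\varphi\le-\varepsilon$. The bound therefore applies to the Phase-1 task of [3], and to approximating the minimax value $\min_X\varphi$. It also applies to methods that may violate the constraint by $\varepsilon/2$. Insisting on feasibility thus does not change either limit in Corollary 5.1.

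For $s\ge C_0n$, the points $u^\iota$ alone are separated, so the perturbations in Lemma 3.1 can be chosen independent of $x$. The hard instances are then design centering problems with a fixed container. The design is a fixed convex body cut by a bounded number of half-spaces whose coefficients are affine in $x$.

## 6 Consequences for Linear Lower-Level Problems

Theorem 5.1 relies on data that are known only through queries. We now show that the exponent $n$ persists for explicit data.

Call an instance satisfying Assumptions 1–3 *linear* if $f=0$, the function $g$ is affine in $y$ and independent of $x$, each $v_l$ is affine in $x$ and in $y$ separately, and all coefficients are rational. In this section $n$ is fixed, while $m$ and $|L|$ are part of the input. The Lipschitz constant from (2) does not depend on $m$ or $|L|$. Hence grid search finds an $\varepsilon$-solution by solving $C(n)\varepsilon^{-n}$ linear programs.

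The Strong Exponential Time Hypothesis (SETH) [22] states that for every $\eta>0$ there is an $\ell$ such that satisfiability of $\ell$-CNF formulas in $N$ variables cannot be decided in time $O(2^{(1-\eta)N})$.

Both proofs below use Example 4.1, $\omega=\min$ and $\lambda=1/(32J)$, so that $\mu=1/(32JK)$. We take one copy of the constraints of Lemma 5.2 for each coordinate $x_e$, $e=1,\dots,n$. The copy for $x_e$ has payoffs $\psi^e$ and linear function $\Phi^e$. All copies share the variables $u$.

**Theorem 6.1** *Let $n\ge1$ and $\eta\in(0,1)$. Under SETH, no deterministic algorithm finds $\varepsilon$-solutions of all linear instances in time $\varepsilon^{-(1-\eta)n}$ times a polynomial in the input length.*

*Proof* Consider an $\ell$-CNF formula with $N$ variables and $R\ge1$ distinct clauses. For fixed $\ell$, the number $R$ is polynomial in $N$. Put

$$A=\lceil1/\eta\rceil,\qquad b=\lceil A\log_2N\rceil,\qquad K=2^b,\qquad J=\lceil N/(nb)\rceil.$$

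After padding, split the variables into $nJ$ groups $(e,j)$ of size $b$. Identify the digits $1,\dots,K$ with the assignments of a group. A tuple $\iota=(\iota^1,\dots,\iota^n)$ of strings is then an assignment of all variables. Let $\operatorname{viol}(\iota)$ be the number of clauses that it violates.

For $u\in[-1,1]^R$ write $\bar u_r=(1+u_r)/2$. Let $\psi^e_{j,i}(u)$ be $-1/R$ times the sum of $\bar u_r$ over the clauses $r$ in which assignment $i$ of group $(e,j)$ makes a literal true. Define

$$g=\frac1{3nJ}\left(\sum_e\Phi^e+\frac{\lambda\mu^J}R\Big(\sum_r\bar u_r-\frac12\Big)\right),\qquad\varepsilon=\frac{\lambda\mu^J}{6nJR}.$$

This is a linear instance, and it can be written down in time polynomial in $N$.

Suppose that $n_r$ groups satisfy clause $r$ under $\iota$. Then

$$\max_u\Big(R\sum_e\psi^e(u)[\iota^e]+\sum_r\bar u_r\Big)=\max_u\sum_r(1-n_r)\bar u_r=\operatorname{viol}(\iota).$$

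By Proposition 5.1 and Lemma 5.2, we have $\varphi(x)\ge\varepsilon(2\operatorname{viol}(\iota)-1)$ for every $x$ and a suitable $\iota$ depending on $x$. For every $\iota$, equality holds at $x=(x^{\iota^1},\dots,x^{\iota^n})$. Thus $S_\varepsilon\ne\emptyset$ if the formula is satisfiable, and $M=\emptyset$ otherwise. Any $\varepsilon$-solution decides satisfiability.

Finally,

$$\log_2(1/\varepsilon)=J\big(b+\log_2(32J)\big)+O(\log N)\le(1+\eta+o(1))\,N/n.$$

The supposed algorithm would decide satisfiability in time $2^{(1-\eta^2+o(1))N}$ for every $\ell$, contrary to SETH. □

For $n=1$, the theorem concerns minimizing the optimal value of a linear maximization problem with one parameter in its matrix. It shows that, under SETH, sampling the parameter on a uniform grid has the best possible exponent, even with bounded coefficients and a constant Slater margin.

The construction also has an unconditional geometric consequence. It bears on the question in [3, Sect. 7] of how regular $M$ is.

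**Corollary 6.1** *For $0<\varepsilon\le1$, let $\nu(\varepsilon)$ be the number of connected components of $M$ that meet $S_\varepsilon$.*

(i) *Always $\nu(\varepsilon)\le C(n)\varepsilon^{-n}$. If $s=0$, then $\nu(\varepsilon)\le C(n)\varepsilon^{-n/2}$.*

(ii) *For every $\eta\in(0,1)$ there are arbitrarily small $\varepsilon$ and linear instances, of encoding length polynomial in $\log(1/\varepsilon)$, with $\nu(\varepsilon)\ge\varepsilon^{-(1-\eta)n}$.*

*Proof* A cube in $X$ of side $c\varepsilon$ that meets $S_\varepsilon$ lies in $M$. This gives the first bound. For $s=0$, the function $\varphi+n\|x-x_0\|^2$ is convex. On a cube of side $c\sqrt\varepsilon$ with center $x_0$, its zero sublevel set is a convex subset of $M$ that contains all points of $S_\varepsilon$ in the cube. This proves (i).

For (ii), let $A=\lceil1/\eta\rceil$ and $K=2J^A$. Put $\psi^e_{j,i}=1$ for odd $i$ and $\psi^e_{j,i}=0$ for even $i$, and set

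$$g=\frac1{3nJ}\Big(\sum_e\Phi^e-\frac{\lambda\mu^J}2\Big),\qquad\varepsilon=\frac{\lambda\mu^J}{6nJ}.$$

By Proposition 5.1, the $J^{AJn}$ points whose digits are all even lie in $S_\varepsilon$. A hyperplane $x_e=x^\iota$ misses $M$ whenever $\iota$ has an odd digit.

The points $x^\iota$ are ordered lexicographically, because $|\xi_j-a_{i_j}|\le w$ in the proof of Proposition 5.1. Hence any two of the points with even digits are separated by such a hyperplane. Since $\log(1/\varepsilon)=(A+1+o(1))J\log J$ and $A/(A+1)>1-\eta$, the assertion follows for large $J$. □

## 7 Concluding Remarks and Open Questions

Convexity and a Slater point make each lower-level problem easy, and they permit smooth finite reformulations with feasible iterates. For the global solution of GSIP with large lower levels, however, they give no better exponent than the Lipschitz continuity of $\varphi$ does. In particular, a reduction to a bounded number of standard problems under our assumptions cannot preserve $n$, the order of the accuracy and the order of the cost of a query all at once.

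Our bounds are sharp in the limit of large lower levels. The constant $C_0$ produced by the proof is large, and we have not determined $\Theta_k(n,m,s)$ for general fixed $m$ and $s$. The case $m=3$ is of particular interest in design centering. A gap remains even for standard problems. For $m=n$, Lemmas 3.1 and 3.2 and Theorem 2.1 give

$$\frac{2n}k\Big(1-\frac1k\Big)\le\Theta_k(n,n,0)\le\min\Big\{\frac n2,\frac{2n}k\Big\}.$$

By Theorem 2.1, an exponent of $(1-\eta)n$ requires at least $(1-2\eta)n$ moving constraints, so the linear growth of their number with $n$ cannot be avoided. We do not know whether one moving constraint suffices to exceed $n/2$.

Finally, all lower bounds here concern global solutions. They place no restriction on how fast feasible methods such as that of [3] can approach a stationary point.
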